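\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assump}{Assumption}
\theoremstyle{definition}
\newtheorem{rmk}{Remark}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\wg}{\widetilde{\nabla} f}
\newcommand{\wJ}{\widetilde{J}}
\newcommand{\lo}{\underline{L}_h}
\newcommand{\hi}{\overline{L}_h}

\title{Constraint Satisfaction for Zeroth-Order Feedback Linearization\\
via a Single Exponential Moment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The zeroth-order feedback linearization (ZOFL) algorithm of Zhang, Zardini,
Ozdaglar, Shamma and Li handles nonconvex constraints using function values
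alone. Their main theorem says that, with high probability, the constraint
violation contracts up to a probing error and a discretization error. We give
a short, self-contained proof. Its probabilistic part is one scalar
exponential moment, integrated over a spherical shell. Its deterministic part
is a residual identity and a telescoping sum. The batch size, probing radii
and success probability are the original ones. The theorem is false as
printed: one constant, the stepsize condition and one exponent need
correcting. We show why by examples and prove the corrected statement. The same
argument covers inequality constraints, with no analysis of active sets.
\end{abstract}

\noindent\textbf{Key words.} zeroth-order optimization; feedback
linearization; constraint violation; exponential moments

\smallskip
\noindent\textbf{MSC codes.} 90C56, 93B52, 60B20

\section{Introduction}

A method that can only evaluate its constraints must restore feasibility
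without knowing their Jacobian. Two-point estimators \cite{NS} supply a random
substitute, but when the batch is much smaller than the dimension, the
substitute is far from the true Jacobian. A feasibility guarantee therefore
cannot rest on the accuracy of the estimate.

Feedback linearization treats the multiplier as a control input and chooses it
so that the constraint values follow a stable linear system \cite{CFPR,ZRSL}.
Zhang, Zardini, Ozdaglar, Shamma and Li \cite{ZOFL} carried this design over
to the zeroth-order setting. Their main result \cite[Theorem~3.1]{ZOFL} bounds
the violation along a run of their ZOFL algorithm, with a batch proportional
to the number of constraints up to logarithms. Its proof goes through nine
auxiliary results, and we know of no other proof. The later work \cite{ZZ}
studies a related random-subspace method, but its analysis assumes exact
directional derivatives. This leads to the question:

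\begin{quote}
\emph{Is there a direct argument for the feasibility of ZOFL that keeps the
original batch size and probing radii?}
\end{quote}

\noindent\textbf{Our Contributions.}
We give such an argument, with three short lemmas. First, we bound the
quadratic form of the Jacobian times its estimate directly, through one
exponential moment. This replaces the small-ball estimate, the Bernoulli tail
bound, the covering net and the perturbation of a sample covariance matrix in
\cite{ZOFL}, and it closes a gap in the last of these steps. Second, we work
with the residual of the equation that the algorithm solves. No ideal
multiplier is introduced, and equality and inequality constraints are covered
by the same lemma. Third, one telescoping sum handles both stepsize schedules.
Finally, we identify the corrections that the printed statement needs
(Remark~\ref{rmk:compare} and Section~\ref{sec:examples}). The individual
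techniques are known, and Appendix~\ref{app:related} gives their sources.

\smallskip
\noindent\textbf{Notations.}
The Euclidean and operator norms are written $\|\cdot\|$, and the Frobenius
norm $\|\cdot\|_F$. The Jacobian of $h$ is $J_h$, and $D^kh$ is its $k$-th
derivative as a symmetric multilinear map. Vector inequalities and the
positive part $[\,\cdot\,]_+$ are entrywise. Empty products equal $1$.

\section{Preliminaries}

Let $f:\bR^n\to\bR$ and $h:\bR^n\to\bR^m$, with $m\le n$, be available through
their values only. The problem is to minimize $f(x)$ subject to $h(x)=0$.
Inequality constraints are treated in Section~\ref{sec:ineq}.

\subsection{The ZOFL Algorithm}

The parameters are a horizon $T_G$, a batch size $T_B$, radii $r_1,r_2>0$,
stepsizes $\eta_t>0$ and a symmetric positive definite gain
$K\in\bR^{m\times m}$. We put $\mu:=\lambda_{\min}(K)$. At the current iterate
$x_t$, abbreviate
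\[
J:=J_h(x_t),\qquad
\Delta_r g(v):=\frac{g(x_t+rv)-g(x_t-rv)}{2r}\quad (g=f\text{ or }h).
\]
For $t=0,\dots,T_G-1$, ZOFL \cite[Algorithm~3.1]{ZOFL} does the following.

\smallskip
\noindent\textbf{Step 1.} Draw fresh independent directions
$u_1,\dots,u_{T_B}$, uniform on the unit sphere, and form
\[
\wg=\frac{n}{T_B}\sum_{i=1}^{T_B}\Delta_{r_1}f(u_i)\,u_i,\qquad
\wJ=\frac{n}{T_B}\sum_{i=1}^{T_B}\Delta_{r_1}h(u_i)\,u_i^\top .
\]

\noindent\textbf{Step 2.} Estimate products $Jw$ by
$G(w):=\|w\|\,\Delta_{r_2}h(w/\|w\|)$, with $G(0):=0$. Let $G_f=G(\wg)$, and
obtain $G_h\in\bR^{m\times m}$ by applying $G$ to each column of $\wJ^\top$.
Solve
\begin{equation}\label{eq:solve}
G_f+G_h\lambda_t=Kh(x_t).
\end{equation}

\noindent\textbf{Step 3.} Set $d_t=\wg+\wJ^\top\lambda_t$ and
$x_{t+1}=x_t-\eta_td_t$.

\subsection{The Existing Analysis and Its Challenges}

The proof in \cite{ZOFL} first bounds the least eigenvalue of the covariance
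matrix $\frac{n}{T_B}\sum_iJu_iu_i^\top J^\top$ by a small-ball argument on a
net. It transfers this bound to $J\wJ^\top$ and then to $G_h$. It next compares
$\lambda_t$ with the multiplier that exact Jacobian--vector products would
give, and sums the resulting recursion using three integral estimates.

The transfer to $J\wJ^\top$ has a gap. The proof of \cite[Lemma~E.1]{ZOFL}
bounds $\|\wJ-\frac{n}{T_B}\sum_iJu_iu_i^\top\|$ by $Rr_1^2$, where $R$ bounds
the third derivative of $h$. Because of the prefactor $n$, Taylor's theorem
gives only $nRr_1^2/6$. Shrinking $r_1$ by a factor $\sqrt n$ would repair the
step but weaken the theorem. Our argument keeps the original $r_1$.

\section{A Direct Analysis of ZOFL}

\subsection{Approach}

\noindent\textbf{Key idea.}
The constraints would follow the intended linear dynamics, to first order, if
$Jd_t=Kh(x_t)$. By \eqref{eq:solve}, the residual in this equation is
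\begin{equation}\label{eq:residual}
Jd_t-Kh(x_t)=(J\wg-G_f)+(J\wJ^\top-G_h)\lambda_t .
\end{equation}
Both brackets are central-difference errors of order $r_2^2$. So it is enough
to bound $\lambda_t$, and such a bound follows from the one inequality
\begin{equation}\label{eq:coercive}
z^\top J\wJ^\top z\ \ge\ \frac{\lo^2}{32}\,\|z\|^2
\qquad\text{for all }z\in\bR^m .
\end{equation}

\noindent\textbf{Challenge.}
Inequality \eqref{eq:coercive} must hold for all $z$ at once, although $\wJ$
is biased and is not close to $J$.

\smallskip
\noindent\textbf{Insight.}
For fixed $z$, the left side of \eqref{eq:coercive} is an average of
independent scalars. Its negative exponential moment therefore factors, and
is exponentially small in $T_B$. If \eqref{eq:coercive} fails at one point,
then the form is small on a ball around that point. Integrating over $z$ shows
that this is unlikely.

\subsection{Theoretical Guarantees on Constraint Satisfaction}

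The assumptions are those of \cite{ZOFL}. That paper applies the derivative
bounds along probes and steps as well as at the iterates, and we make this
explicit in the first assumption.

\begin{assump}[Bounded iterates]\label{as:1}
A compact set $\cD$ contains the iterates, the segments joining consecutive
iterates, and the segments along which the algorithm may probe. In particular,
it contains the ball of radius $r_1$ around $x_t$.
\end{assump}

\begin{assump}[Objective]\label{as:2}
On $\cD$, $f$ is differentiable and $\|\nabla f\|\le L_f$.
\end{assump}

\begin{assump}[Constraints]\label{as:3}
On $\cD$, $h$ is $C^3$. There are $H,\hi,\lo,M,R>0$ such that, for $x\in\cD$
and unit vectors $z\in\bR^m$, $u\in\bR^n$,
\begin{gather*}
\|h(x)\|\le H,\qquad \lo\le\|J_h(x)^\top z\|\le\hi,\\
\|D^2h(x)[u,u]\|\le M,\qquad \|D^3h(x)[u,u,u]\|\le R .
\end{gather*}
\end{assump}

Both error constants come from a single bound $B$ on $\|d_t\|$:
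\begin{equation}\label{eq:constants}
B:=nL_f+\frac{64\,n\hi\,(nL_f\hi+\|K\|H)}{\lo^2},\qquad
C_1:=\frac{MB^2}{2},\qquad C_2:=RB .
\end{equation}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:1}--\ref{as:3} hold, let $\delta\in(0,1)$, and let
\begin{equation}\label{eq:params}
T_B\ge32\Big(m\log\frac{192\,n\hi^2}{\lo^2}+\log\frac{T_G}{\delta}\Big),
\qquad r_1\le\frac{\lo}{8\sqrt{2\hi R}},
\qquad r_2\le\frac{\lo}{8\sqrt{2n\hi R}} .
\end{equation}
Put $q_t:=\|I-\eta_tK\|$. With probability at least $1-\delta$, every step of
ZOFL is well defined and, for all $t=1,\dots,T_G$,
\begin{equation}\label{eq:general}
\|h(x_t)\|\le\Big(\prod_{s=0}^{t-1}q_s\Big)\|h(x_0)\|
+\sum_{s=0}^{t-1}\Big(\prod_{\tau=s+1}^{t-1}q_\tau\Big)
\big(C_2r_2^2\,\eta_s+C_1\eta_s^2\big).
\end{equation}
Suppose further that $\eta_t(\mu+\|K\|)\le2$ for all $t$. Then
$q_t=1-\eta_t\mu$. On the same event, the constant step $\eta_t=\eta$ gives
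\begin{equation}\label{eq:constant}
\|h(x_t)\|\le(1-\eta\mu)^t\|h(x_0)\|+\frac{C_2r_2^2}{\mu}+\frac{C_1\eta}{\mu},
\end{equation}
and the diminishing step $\eta_t=\eta/\sqrt{t+1}$ gives
\begin{equation}\label{eq:diminishing}
\|h(x_t)\|\le e^{-\eta\mu(\sqrt t-1)}\|h(x_0)\|+\frac{C_2r_2^2}{\mu}
+\frac{C_1\eta\,e^{2-\eta\mu\sqrt t}}{\mu}+\frac{2C_1\eta}{\mu\sqrt{t+1}} .
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:main}, with its probabilistic part in
Appendix~\ref{app:coercive}.

\begin{rmk}[Comparison with the printed statement]\label{rmk:compare}
Conditions \eqref{eq:params}, the probability and the constant $C_2$ are
exactly those of \cite[Theorem~3.1]{ZOFL}. The diminishing step is indexed as
in the proof given there, so that $\eta_0$ is defined. Two numerical factors
in \eqref{eq:diminishing} are smaller than the printed ones. There are also
three corrections, justified in Section~\ref{sec:examples}.
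\begin{enumerate}
\item[(i)] The printed constant is $C_1=MB$. The Taylor remainder is quadratic
in the step, so $B$ must be squared. With $C_1=MB$, all three bounds are
false.
\item[(ii)] The factor $1-\eta_t\mu$ is claimed whenever $0<\eta_t\mu<1$. For
$K=\mu I$, Theorem~\ref{thm:main} gives this. For general $K$ the claim is
false, and \eqref{eq:general} gives a valid factor for every stepsize.
\item[(iii)] The third term of \eqref{eq:diminishing} is printed with
$e^{2-\eta\sqrt t}$. The factor $\mu$ is lost in the last line of the original
proof. For $\mu\ge1$ our term is at most the printed one. For small $\mu$ the
printed form does not follow from \eqref{eq:general}.
\end{enumerate}
\end{rmk}

\section{Extension to the Inequality-Constrained Setting}\label{sec:ineq}

For constraints $h(x)\le0$, \cite[Algorithm~4.1]{ZOFL} replaces
\eqref{eq:solve} by the complementarity problem
\begin{equation}\label{eq:lcp}
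G_f+G_h\lambda_t=Kh(x_t)+\xi_t,\qquad
\lambda_t\ge0,\quad\xi_t\ge0,\quad\xi_t^\top\lambda_t=0 .
\end{equation}
The original analysis follows the solution through changes of active set as
the data are perturbed. We can skip this, because the slack $\xi_t$ disappears
when \eqref{eq:lcp} is multiplied by $\lambda_t^\top$.

\begin{theorem}\label{thm:ineq}
Use \eqref{eq:lcp} in place of \eqref{eq:solve}, and suppose that each
$I-\eta_tK$ has nonnegative entries, as it does when $K$ is diagonal and
$\eta_t\|K\|\le1$. Then Theorem~\ref{thm:main} holds with $[h(x_t)]_+$ and
$[h(x_0)]_+$ in place of $h(x_t)$ and $h(x_0)$.
\end{theorem}

The proof is in Appendix~\ref{app:ineq}. This is \cite[Theorem~4.1]{ZOFL} with
the corrections above, a smaller $C_2$, and a sign condition that is missing
there and cannot be dropped.

\section{Examples Validating the Corrections}\label{sec:examples}

The proofs do not depend on this section. Each function below has degree at
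most two, so its central differences are exact.

\smallskip
\noindent\textbf{The constant $C_1$.}
Take $n=m=1$, $f\equiv0$, $h(x)=x^2-1$, $x_0=1/7$, $K=k$ and $\eta=1/(2k)$,
with either schedule. ZOFL is the damped Newton iteration
$x_{t+1}=x_t-\eta_tk\,h(x_t)/(2x_t)$, which does not depend on $k$. We get
$x_1=13/7$, and later iterates lie in $[1,13/7]$. For small radii the
assumptions hold on $\cD=[1/14,3]$, with $L_f=0$ and constants independent of
$k$. Thus $B$ is proportional to $k$. If $C_1=MB$, each printed bound at $t=1$
is at most $|h(x_0)|+O(r_2^2)+O(1/k)$. This fails for small $r_2$ and large
$k$, since $|h(x_0)|=48/49$ and $|h(x_1)|=120/49$.

\smallskip
\noindent\textbf{The stepsize condition.}
Take $n=m=2$, $f\equiv0$, $h(x)=x$, $K=\operatorname{diag}(1,4)$,
$\eta_t=1/2$ and $x_0=(0,1)^\top$. Almost surely $G_h=\wJ^\top$ is invertible
and $d_t=Kx_t$, so $\|h(x_t)\|=1$ for every $t$. Since $M$ and $R$ may be
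arbitrarily small, the factor $1-\eta_t\mu$ would give $\|h(x_t)\|\le2^{-t}$,
with either value of $C_1$.

\smallskip
\noindent\textbf{The exponent.}
Fix $t\ge4$ and take $K=\mu I$, $\mu=t^{-1/2}$ and $\eta_s=1/\sqrt{s+1}$. As
$1-y\ge e^{-2y}$ on $[0,\frac12]$, every product in \eqref{eq:general} is at
least $e^{-4}$. The coefficient of $C_1$ there is thus at least
$e^{-4}\log t$. In the printed diminishing-step bound it is at most
$\sqrt t\,e^{2-\sqrt t}+2e\le3e$.

\smallskip
\noindent\textbf{The sign condition.}
In Section~\ref{sec:ineq} take $n=m=2$, $T_G=1$, $h(x)=x$ and
$f(x)=-c^\top x$, with $c=(1,0)^\top$,
$K=\left(\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\right)$ and
$x_0=(0,-1)^\top$. Almost surely $0\prec\wJ\preceq2I$, and
$d_0=\wJ(\lambda_0-c)=Kx_0+\xi_0$. Complementarity rules out $d_0=0$ and gives
\[
\tfrac12\|d_0\|^2\le d_0^\top\wJ^{-1}d_0
=\lambda_0^\top Kx_0-c^\top d_0\le-c^\top d_0 .
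\]
So $\|d_0\|\le2$ and $c^\top x_1>0$, whatever the stepsize. But $x_0$ is
feasible, so the claimed bound on $\|[h(x_1)]_+\|$ tends to zero with $M$ and
$R$.

\section{Conclusions}

The feasibility guarantee for ZOFL rests on the single inequality
\eqref{eq:coercive}. One exponential moment proves that inequality, and a
residual identity turns it into a contraction for both kinds of constraint.
As in \cite{ZOFL}, function values are exact and boundedness of the iterates
is assumed. We have not addressed the separate result of that paper on
convergence to KKT points.

\appendix

\section{Other Related Works}\label{app:related}

The algorithm, the form of the bounds and the use of a one-step Taylor
recursion are due to \cite{ZOFL}. The small-ball method used there is
developed in \cite{KM}. Integrating an exponential moment over directions, in
place of a union bound, is the idea of the PAC-Bayesian method. Oliveira
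\cite{Oli}, building on Audibert and Catoni \cite{AC}, and Mourtada \cite{Mou}
applied it to least eigenvalues of sample covariance matrices. Their theorems
concern positive semidefinite summands and do not cover $J\wJ^\top$.
Lemma~\ref{lem:coercive} uses a bare form of the idea, in which a ratio of
volumes plays the role of the size of a net.

The rotation in Lemma~\ref{lem:moment} is the Maurey--Pisier argument
\cite{Pis}; see \cite{BV} for versions on the sphere. The comparison
\eqref{eq:gauss} with a Gaussian is folklore. Measuring an inexact step by its
residual is standard for Newton methods \cite{DES}. Telescoping and splitting
the stepsize sum is standard in stochastic approximation \cite{BM}.

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Given the past, $x_t$ is fixed and the directions are fresh. By
Lemma~\ref{lem:coercive}, the probability that \eqref{eq:coercive} fails for
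the first time at step $t$ is at most $\delta/T_G$. So with probability at
least $1-\delta$, Lemma~\ref{lem:step} applies at every step, with $\xi_t=0$.
Each step is then well defined, and
\[
\|h(x_{t+1})\|\le q_t\|h(x_t)\|+C_2r_2^2\,\eta_t+C_1\eta_t^2 .
\]
Induction gives \eqref{eq:general}.

If $\eta_s(\mu+\|K\|)\le2$, then $1-\eta_s\|K\|\ge-(1-\eta_s\mu)$, so
$q_s=1-\eta_s\mu\ge0$. Fix $t$ and put $P_k:=\prod_{\tau=k}^{t-1}q_\tau$.
Since $\mu\eta_sP_{s+1}=P_{s+1}-P_s$, the bound \eqref{eq:general} reads
\[
\|h(x_t)\|\le P_0\|h(x_0)\|
+\frac1\mu\sum_{s=0}^{t-1}(P_{s+1}-P_s)\,(C_2r_2^2+C_1\eta_s).
\]
The weights $P_{s+1}-P_s$ are nonnegative and sum to at most $1$, which proves
\eqref{eq:constant}.

For $\eta_s=\eta/\sqrt{s+1}$ we have
$P_k\le\exp(-\mu\sum_{\tau=k}^{t-1}\eta_\tau)
\le e^{-2\eta\mu(\sqrt{t+1}-\sqrt{k+1})}$. In particular,
$P_0\le e^{-\eta\mu(\sqrt t-1)}$. Split the sum at $k=\lfloor t/4\rfloor$, for
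which $\frac12\sqrt{t+1}\le\sqrt{k+1}\le\frac12\sqrt t+1$. As $\eta\mu\le1$,
\[
\sum_{s=0}^{t-1}(P_{s+1}-P_s)\,\eta_s\le\eta P_k+\eta_k
\le\eta\,e^{2-\eta\mu\sqrt t}+\frac{2\eta}{\sqrt{t+1}} .
\]
This proves \eqref{eq:diminishing}.
\end{proof}

\subsection{Bounding One Step}

For a unit probing direction $v$, the mean value inequality and Taylor's
theorem give
\begin{equation}\label{eq:taylor}
|\Delta_rf(v)|\le L_f,\qquad\|\Delta_rh(v)\|\le\hi,\qquad
\|\Delta_rh(v)-Jv\|\le Rr^2/6 .
\end{equation}
Hence, for every draw of the directions,
\begin{equation}\label{eq:crude}
\|\wg\|\le nL_f,\qquad\|\wJ\|\le\|\wJ\|_F\le n\hi,\qquad\|G_f\|\le nL_f\hi .
\end{equation}

\begin{lemma}\label{lem:step}
Suppose \eqref{eq:params} holds and \eqref{eq:coercive} holds at step $t$.
Then $z^\top G_hz\ge\lo^2\|z\|^2/64$ for all $z$, so $G_h$ is invertible. If
$G_f+G_h\lambda_t=Kh(x_t)+\xi_t$ and $\xi_t^\top\lambda_t=0$, then
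\[
h(x_{t+1})=(I-\eta_tK)h(x_t)-\eta_t\xi_t+\epsilon_t,\qquad
\|\epsilon_t\|\le C_2r_2^2\,\eta_t+C_1\eta_t^2 .
\]
\end{lemma}

\begin{proof}
Apply \eqref{eq:taylor} to $G_f$ and to each column of $G_h$. With
\eqref{eq:crude} and \eqref{eq:params}, this gives
\[
\|J\wg-G_f\|\le nL_fRr_2^2,\qquad
\|J\wJ^\top-G_h\|_F\le n\hi Rr_2^2\le\lo^2/128 .
\]
The first claim now follows from \eqref{eq:coercive}. Taking $z=\lambda_t$ in
it,
\[
\frac{\lo^2}{64}\|\lambda_t\|^2\le\lambda_t^\top G_h\lambda_t
=\lambda_t^\top(Kh(x_t)-G_f)\le\|\lambda_t\|\,(\|K\|H+nL_f\hi).
\]
Therefore $\|d_t\|\le nL_f+n\hi\|\lambda_t\|\le B$. The right side of
\eqref{eq:residual} equals $Jd_t-Kh(x_t)-\xi_t$, and its norm is at most
$Rr_2^2(nL_f+n\hi\|\lambda_t\|)\le C_2r_2^2$. Finally, Taylor's theorem gives
$\|h(x_{t+1})-h(x_t)+\eta_tJd_t\|\le\frac M2\eta_t^2\|d_t\|^2\le C_1\eta_t^2$.
The last two bounds give the one on $\epsilon_t$.
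\end{proof}

\section{Proof of Theorem~\ref{thm:ineq}}\label{app:ineq}

\begin{proof}[Proof of Theorem~\ref{thm:ineq}]
Work on the event that \eqref{eq:coercive} holds at every step. A linear
complementarity problem whose matrix $G$, symmetric or not, satisfies
$z^\top Gz>0$ for $z\ne0$ has exactly one solution
\cite[Theorem~3.1.6]{CPS}. So \eqref{eq:lcp} defines $\lambda_t$, by
Lemma~\ref{lem:step}. Since $\xi_t$ and $I-\eta_tK$ have nonnegative entries,
the same lemma gives $h(x_{t+1})\le(I-\eta_tK)[h(x_t)]_++\epsilon_t$. Now
$y\le w$ implies $\|[y]_+\|\le\|w\|$, so
\[
\|[h(x_{t+1})]_+\|\le q_t\|[h(x_t)]_+\|+C_2r_2^2\,\eta_t+C_1\eta_t^2 .
\]
This is the recursion solved in Appendix~\ref{app:main}.
\end{proof}

\section{Bounding \texorpdfstring{$z^\top J\wJ^\top z$}{the Quadratic Form}}
\label{app:coercive}

Fix $x_t$, assume \eqref{eq:params}, and let
$S:=\{z\in\bR^m:1\le\|z\|\le3\}$.

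\begin{lemma}\label{lem:coercive}
The event $F$ that \eqref{eq:coercive} fails has probability at most
$\delta/T_G$.
\end{lemma}

\begin{proof}
Put $A:=J\wJ^\top/\lo^2$ and $\rho:=\lo^2/(64n\hi^2)\le1$. By
\eqref{eq:crude}, $\rho\|A\|\le1/64$. On $F$ there is a $z_0$ with $\|z_0\|=2$
and $z_0^\top Az_0<1/8$. The ball of radius $\rho$ around $z_0$ lies in $S$,
and on it
\[
z^\top Az\le z_0^\top Az_0+\rho\|A\|(\|z\|+\|z_0\|)
\le\tfrac18+\tfrac5{64}\le\tfrac7{32}.
\]
For fixed $z\in S$, on the other hand, $T_B\,z^\top Az$ is a sum of $T_B$
independent copies of the variable $W$ in Lemma~\ref{lem:moment} below. With
$\omega_m$ the volume of the unit ball, Fubini's theorem gives
\[
\bP(F)\,\omega_m\rho^m\,e^{-7T_B/32}
\le\bE\int_Se^{-T_Bz^\top Az}\,dz\le\omega_m3^m\,e^{-T_B/4}.
\]
Thus $\bP(F)\le(192\,n\hi^2/\lo^2)^m\,e^{-T_B/32}\le\delta/T_G$.
\end{proof}

\begin{lemma}\label{lem:moment}
Let $z\in S$, let $u$ be uniform on the unit sphere of $\bR^n$, and put
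\[
W:=\frac{n}{\lo^2}\,(z^\top Ju)\,\big(z^\top\Delta_{r_1}h(u)\big).
\]
Then $\bE e^{-W}\le e^{-1/4}$.
\end{lemma}

\begin{proof}
We use one estimate twice. If $w$ is uniform on the unit sphere of $\bR^k$,
$a\in\bR^k$, and $\theta\in\bR$ satisfies $2\theta\|a\|^2<1$, then
\begin{equation}\label{eq:gauss}
\bE\,e^{\theta k(a^\top w)^2}\le\bE\,e^{\theta(a^\top g)^2}
=(1-2\theta\|a\|^2)^{-1/2},
\end{equation}
where $g$ is standard Gaussian in $\bR^k$. This is Jensen's inequality:
realize $w$ as $g/\|g\|$, which is independent of $\|g\|$, so that
$k(a^\top w)^2=\bE[(a^\top g)^2\mid w]$.

Define the odd function $\varphi(w):=z^\top(\Delta_{r_1}h(w)-Jw)/\lo$, and set
$X:=\sqrt n\,z^\top Ju/\lo$ and $Y:=\sqrt n\,\varphi(u)$. Then
$W=X(X+Y)\ge\frac12(X^2-Y^2)$. Since $\|J^\top z\|\ge\lo$, estimate
\eqref{eq:gauss} with $\theta=-1$ gives $\bE e^{-X^2}\le3^{-1/2}$. We claim
that $\bE e^{Y^2}\le0.99^{-1/2}$. The lemma then follows by Cauchy--Schwarz:
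\[
\bE e^{-W}\le\big(\bE e^{-X^2}\;\bE e^{Y^2}\big)^{1/2}
\le2.97^{-1/4}\le e^{-1/4}.
\]

To prove the claim, note that $Rr_1^2\le\lo/128$ by \eqref{eq:params}. If
$n=1$, then $|Y|\le1/256$ by \eqref{eq:taylor}, which suffices. Let $n\ge2$,
and given $u$, let $v$ be uniform on the unit sphere of $u^\perp$. For the
cubic form $T(w)=D^3h[w,w,w]$ at any point of $\cD$, we have
$6D^3h[u,u,v]=T(u+v)-T(u-v)-2T(v)$, so $\|D^3h[u,u,v]\|\le2R$. Taylor's
theorem for $r\mapsto J_h(x_t+ru)v$ then yields
\begin{equation}\label{eq:gradient}
|\nabla\varphi(u)^\top v|
=\frac1{\lo}\Big|z^\top\Big(\frac{J_h(x_t+r_1u)+J_h(x_t-r_1u)}2-J\Big)v\Big|
\le\frac{3Rr_1^2}{\lo}\le\frac3{128}.
\end{equation}
The pair $(u,v)$ is a uniformly random orthonormal pair. Hence so is
$(u_\alpha,v_\alpha):=(u\cos\alpha+v\sin\alpha,\ v\cos\alpha-u\sin\alpha)$ for
each $\alpha$. As $\varphi$ is odd and $u_\pi=-u$,
\[
-2\varphi(u)=\int_0^\pi\nabla\varphi(u_\alpha)^\top v_\alpha\,d\alpha .
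\]
Apply Jensen's inequality to the average over $\alpha$, and use
$\pi^2n/4\le5(n-1)$:
\[
\bE e^{Y^2}\le\bE\,e^{\frac{\pi^2}4n(\nabla\varphi(u)^\top v)^2}
\le\bE\,e^{5(n-1)(\nabla\varphi(u)^\top v)^2}
\le\Big(1-10\big(\tfrac3{128}\big)^2\Big)^{-1/2}\le0.99^{-1/2}.
\]
The third inequality is \eqref{eq:gauss} in $u^\perp$, conditionally on $u$.
Here $a$ is the projection of $\nabla\varphi(u)$ onto $u^\perp$, and
$\|a\|\le3/128$ because \eqref{eq:gradient} holds for every unit
$v\perp u$.
\end{proof}

\begin{thebibliography}{99}
\setlength{\itemsep}{0pt}

\bibitem{AC} J.-Y. Audibert and O. Catoni. Robust linear least squares
regression. \emph{Ann. Statist.}, 39:2766--2794, 2011.

\bibitem{BM} F. Bach and E. Moulines. Non-asymptotic analysis of stochastic
approximation algorithms for machine learning. In \emph{Advances in Neural
Information Processing Systems 24}, 2011.

\bibitem{BV} S. G. Bobkov and B. Volzone. On Gilles Pisier's approach to
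Gaussian concentration, isoperimetry and Poincar\'e-type inequalities.
arXiv:2311.03506, 2023.

\bibitem{CFPR} V. Cerone, S. M. Fosson, S. Pirrera, and D. Regruto. A new
framework for constrained optimization via feedback control of Lagrange
multipliers. Preprint, 2024.

\bibitem{CPS} R. W. Cottle, J.-S. Pang, and R. E. Stone. \emph{The Linear
Complementarity Problem}. Academic Press, 1992.

\bibitem{DES} R. S. Dembo, S. C. Eisenstat, and T. Steihaug. Inexact Newton
methods. \emph{SIAM J. Numer. Anal.}, 19:400--408, 1982.

\bibitem{KM} V. Koltchinskii and S. Mendelson. Bounding the smallest singular
value of a random matrix without concentration. arXiv:1312.3580, 2013.

\bibitem{Mou} J. Mourtada. Exact minimax risk for linear least squares, and
the lower tail of sample covariance matrices. arXiv:1912.10754, 2019.

\bibitem{NS} Y. Nesterov and V. Spokoiny. Random gradient-free minimization of
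convex functions. \emph{Found. Comput. Math.}, 17:527--566, 2017.

\bibitem{Oli} R. I. Oliveira. The lower tail of random quadratic forms, with
applications to ordinary least squares and restricted eigenvalue properties.
arXiv:1312.2903, 2013.

\bibitem{Pis} G. Pisier. Probabilistic methods in the geometry of Banach
spaces. In \emph{Probability and Analysis}, Lecture Notes in Math. 1206,
pages 167--241. Springer, 1986.

\bibitem{ZRSL} R. Zhang, A. Raghunathan, J. Shamma, and N. Li. Constrained
optimization from a control perspective via feedback linearization.
arXiv:2503.12665, 2025.

\bibitem{ZZ} R. Zhang and G. Zardini. Random-subspace sequential quadratic
programming for constrained zeroth-order optimization. arXiv:2604.02202, 2026.

\bibitem{ZOFL} R. Zhang, G. Zardini, A. Ozdaglar, J. Shamma, and N. Li.
Zeroth-order constrained optimization from a control perspective via feedback
linearization. arXiv:2509.24056, 2025.

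\end{thebibliography}
\end{document}
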